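# A SHORT PROOF OF BOOTSTRAP CONSISTENCY IN LOW RANK MATRIX ESTIMATION

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Choudhury, Das and Chatterjee recently showed that the Perturbation Bootstrap, centered at a singular value thresholded estimator, almost surely reproduces the limit law of the nuclear norm penalized estimator in multivariate linear regression. We give a short, self-contained proof of this theorem and of the limit law itself. The main ingredient is an elementary two-sided inequality for the nuclear norm, obtained by cutting a matrix into rows and columns. It allows the penalty to be compared directly at the estimated and the true parameter, without comparing their singular vectors. The proof needs no subdifferential calculus, no sin Θ theorem and no stochastic equicontinuity, and it covers every coefficient matrix.

*Key words and phrases.* Low rank matrix, Multivariate regression, Nuclear norm, Perturbation Bootstrap, Singular value thresholding.

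## 1. INTRODUCTION

Suppose that $T$ responses are regressed on $p$ common predictors, so that $n$ observations satisfy

$$Y=XA+E. \tag{1.1}$$

The design $X\in\mathbf R^{n\times p}$ is deterministic, $E\in\mathbf R^{n\times T}$ holds the errors, and $n\to\infty$ with $p$ and $T$ fixed. When $A\in\mathbf R^{p\times T}$ is believed to have low rank, it is commonly estimated by the nuclear norm penalized (NNP) estimator

$$\tilde A_n=\arg\min_{B\in\mathbf R^{p\times T}}\big\{\|Y-XB\|^2+\lambda_n\|B\|_*\big\}, \tag{1.2}$$

where $\|\cdot\|$ is the Frobenius norm, $\|\cdot\|_*$ is the sum of the singular values and $\lambda_n\ge0$.

The distribution theory of (1.2) is modelled on that of the Lasso. Knight and Fu (2000) identified the weak limit of the Lasso as the minimizer of a random convex function. Bach (2008) did the same for the nuclear norm, and Hejný et al. (2024) treat general convex penalties. Such limits depend discontinuously on the unknown parameter, which makes resampling delicate. For the Lasso, Chatterjee and Lahiri (2011) obtained a valid residual Bootstrap by centering at a thresholded estimator, and Das and Lahiri (2019) developed a Perturbation Bootstrap (PB) counterpart. Choudhury, Das and Chatterjee (2026), referred to below as CDC, carried this scheme over to (1.2). Their main result, Theorem 4.1, states that the conditional law of the PB pivot converges almost surely to the limit law of $\sqrt n(\tilde A_n-A)$.

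The difficulty is that the Bootstrap expands the nuclear norm around a matrix that moves with $n$. CDC compute the directional derivative at that matrix from the subdifferential formula of Watson (1992). They then track its singular vectors and null spaces, using a sin Θ theorem, sign alignments and orthogonal rotations. They finish with an argmin theorem for stochastically equicontinuous processes, and they import several probabilistic lemmas from work on the Lasso.

In this paper we replace the perturbation analysis by one inequality (Lemma A.1). It says that a difference quotient of the nuclear norm with step $t$ lies within $O(t)$ of its limit, uniformly over matrices whose positive singular values stay away from zero. The step $n^{-1/2}$ can therefore be exchanged for a small fixed step. With the step fixed, the triangle inequality moves the base point from the thresholded estimator to $A$. A single lemma on minimizers (Lemma A.2) then serves both the original and the Bootstrap estimator, and a single classical strong law supplies all the almost sure statements about the errors (Lemma A.3).

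The lower half of Lemma A.1 is the familiar subgradient inequality; see Watson (1992) and Candès and Recht (2009). The closest predecessor of the upper half is in the appendices of Bach (2008), where the remainder is bounded for small perturbations by expanding spectral projectors. Our bound holds for all perturbations and follows from the triangle and AM–GM inequalities. We keep the localization device of Knight and Fu (2000), and the passage from an almost sure rate to rank recovery is that of CDC. Treating a penalized estimator as a deterministic function of an asymptotically normal statistic is also a known idea; see Quaini and Trojani (2022). What is new here is the proof, not the theorems.

Section 2 fixes the notation and the assumptions. Sections 3 and 4 state the limit law and the Bootstrap theorem. Appendix A proves the three lemmas and Appendix B deduces the results.

## 2. Notations and Regularity Conditions

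Let $\boldsymbol X_i,\boldsymbol Y_i,\boldsymbol E_i$ be the $i$-th rows of $X,Y,E$, and put

$$m=\min(p,T),\qquad C_n=n^{-1}X^\top X,\qquad W_n=n^{-1/2}X^\top E.$$

We write $\langle M,M'\rangle=\operatorname{tr}(M^\top M')$ and $\|M\|^2=\langle M,M\rangle$ for matrices and vectors alike. The operator norm is $\|M\|_{\rm op}$, and the singular values are $\sigma_1(M)\ge\dots\ge\sigma_m(M)$. Let $\rho(M)$ be the smallest *positive* singular value of $M$, with $\rho(0)=\infty$.

For $B\in\mathbf R^{p\times T}$ of rank $r$, choose a singular value decomposition $B=\sum_{j\le r}d_j\boldsymbol u_j\boldsymbol v_j^\top$ with all $d_j>0$. Let the columns of $U_0$ and $V_0$ complete $(\boldsymbol u_j)$ and $(\boldsymbol v_j)$ to orthonormal bases. For $U\in\mathbf R^{p\times T}$ and $t>0$ define

$$\phi_B(U)=\sum_{j\le r}\boldsymbol u_j^\top U\boldsymbol v_j+\|U_0^\top UV_0\|_*,\qquad D_t(B,U)=\frac{\|B+tU\|_*-\|B\|_*}{t}. \tag{2.1}$$

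Empty sums and empty blocks count as zero. Both functions are convex and Lipschitz in $U$.

We work under the first three conditions of CDC.

- (C.1) The entries $\varepsilon_{ij}$ of $E$ are i.i.d., with mean $0$, variance $\sigma^2$ and finite third absolute moment.
- (C.2) $\sum_{i\le n}\|\boldsymbol X_i\|^3=O(n)$.
- (C.3) $C_n\to C$, where $C$ is positive definite.

By (C.3) there is $c>0$ such that all eigenvalues of $C_n$ are at least $c$ for large $n$. We consider only such $n$. Every criterion below is then a positive definite quadratic plus a Lipschitz convex function, so it has exactly one minimizer.

Our comparisons refer to the version of CDC that has a fourth condition, (C.4), requiring the positive singular values of $A$ to be distinct. A longer version of their paper dispenses with it. We do not need it either, and $r^*=\operatorname{rank}(A)$ may be any of $0,\dots,m$.

## 3. Main Result on the Asymptotic Distribution of $\tilde A_n$

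Let $W$ be a $p\times T$ random matrix with independent $N_p(0,\sigma^2C)$ columns. Define

$$H(U;w)=-2\langle U,w\rangle+\langle U,CU\rangle+\lambda_0\,\phi_A(U),\qquad U^*=\arg\min_U H(U;W). \tag{3.1}$$

The first result is Theorem 3.2 of CDC; see also Bach (2008).

**Theorem 3.1.** *If (C.1)–(C.3) hold and $n^{-1/2}\lambda_n\to\lambda_0\in[0,\infty)$, then $\sqrt n(\tilde A_n-A)\xrightarrow{d}U^*$.*

The proof is in section B.1. It starts from a change of variable that we shall use again for the Bootstrap. Take any response matrix $Z$, penalty $\lambda\ge0$ and center $B$, and put

$$w=n^{-1/2}X^\top(Z-XB),\qquad \ell=n^{-1/2}\lambda .$$

The value of $\|Z-XM\|^2+\lambda\|M\|_*$ at $M=B+n^{-1/2}U$, minus its value at $M=B$, equals

$$H_n(U;B,\ell,w)=-2\langle U,w\rangle+\langle U,C_nU\rangle+\ell\,D_{1/\sqrt n}(B,U). \tag{3.2}$$

Let $\Psi_n(B,\ell,w)$ denote the minimizer of (3.2) in $U$. Taking $Z=Y$ and $B=A$ gives

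$$\sqrt n(\tilde A_n-A)=\Psi_n\big(A,\ n^{-1/2}\lambda_n,\ W_n\big). \tag{3.3}$$

## 4. Bootstrap Approximation

We now describe the procedure of CDC. Fix constants $a_n>0$ such that

$$a_n\to0\qquad\text{and}\qquad n^{-1/2}\log n=o(a_n). \tag{4.1}$$

The thresholded estimator $\hat A_n$ is obtained by deleting from the singular value decomposition of $\tilde A_n$ every term whose singular value is at most $a_n$. The next statement, proved in section B.2, contains Proposition 4.1 of CDC.

**Proposition 4.1.** *Assume (4.1) and the conditions of Theorem 3.1. Then, with probability one, $\operatorname{rank}(\hat A_n)=r^*$ for all large $n$, and*

$$\liminf_{n\to\infty}\rho(\hat A_n)>0,\qquad \|\hat A_n-A\|=o(n^{-1/2}\log n).$$

Let $G_1^*,G_2^*,\dots$ be i.i.d. non-negative variables, independent of the data, with mean $\mu>0$, variance $\mu^2$ and finite third moment. Then $g_i=G_i^*/\mu-1$ has mean $0$ and variance $1$, and $\mathbf E|g_i|^3<\infty$. Let $Z^*$ be the matrix with rows

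$$\boldsymbol Z_i^*=\boldsymbol X_i\hat A_n+g_i(\boldsymbol Y_i-\boldsymbol X_i\hat A_n).$$

The PB estimator at penalty $\lambda_n^*\ge0$ is

$$A_n^*=\arg\min_B\big\{\|Z^*-XB\|^2+\lambda_n^*\|B\|_*\big\}.$$

(CDC write $\tilde A_n^{(thr)}$ and $\tilde A_n^{*(mod)}$ for $\hat A_n$ and $A_n^*$.) Taking $Z=Z^*$ and $B=\hat A_n$ in (3.2) gives

$$\sqrt n(A_n^*-\hat A_n)=\Psi_n\big(\hat A_n,\ n^{-1/2}\lambda_n^*,\ W_n^*\big),\qquad W_n^*=n^{-1/2}\sum_{i\le n}g_i\boldsymbol X_i^\top(\boldsymbol Y_i-\boldsymbol X_i\hat A_n). \tag{4.2}$$

By independence, conditioning on the data amounts to holding the errors fixed and leaving only the $g_i$ random. We write $\mathbf E_*$ and $\xrightarrow{d_*}$ for expectation and convergence in distribution in this sense. The main theorem is the following.

**Theorem 4.1** (Choudhury, Das and Chatterjee)**.** *Assume (C.1)–(C.3) and (4.1). Suppose that $n^{-1/2}\lambda_n$ and $n^{-1/2}\lambda_n^*$ both tend to $\lambda_0\in[0,\infty)$. Then, with probability one,*

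$$\sqrt n(A_n^*-\hat A_n)\xrightarrow{d_*}U^*.$$

The proof is in section B.3. Together with Theorem 3.1, it shows that the Prokhorov distance between the conditional law of $\sqrt n(A_n^*-\hat A_n)$ and the law of $\sqrt n(\tilde A_n-A)$ tends to zero almost surely.

**Remark 4.1.** In (4.2) the step $n^{-1/2}$ and the base point $\hat A_n$ vary together. A directional derivative taken at a frozen base point, as in display (C.19) of CDC, must therefore be accompanied by some uniformity in the base point. Lemma A.1 provides it, and shows that the purpose of thresholding is to keep $\rho(\hat A_n)$ away from zero. Convergence of the centers alone would not suffice. For $p=T=1$, $A=0$ and $B_n=n^{-1/2}$, we have $D_{1/\sqrt n}(B_n,U)=|1+U|-1$, whereas $\phi_A(U)=|U|$.

**Remark 4.2.** Condition (C.1) enters the proofs only through (A.5) below and the fact that the rows $\boldsymbol E_i$ are independent and centered. Both theorems thus extend to heteroscedastic errors with these properties, with $\operatorname{vec}W\sim N(0,\Gamma)$.

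## APPENDIX A. REQUISITE LEMMAS

Besides Slutsky's theorem, we use the following textbook facts.

**(F1) Matrix norms** (Horn and Johnson (2013)). The nuclear norm is an orthogonally invariant norm, and $\|M\|_*=\max\{\langle S,M\rangle:\|S\|_{\rm op}\le1\}$. It satisfies $\|xy^\top\|_*=\|x\|\|y\|$ and $\|M\|_*\le\sqrt m\,\|M\|$. Weyl's inequality gives $|\sigma_j(M)-\sigma_j(M')|\le\|M-M'\|$.

**(F2) Extended continuous mapping theorem** (Van der Vaart and Wellner (1996), Theorem 1.11.1). Let $\psi_n,\psi$ be maps between Euclidean spaces such that $w_n\to w$ implies $\psi_n(w_n)\to\psi(w)$. Then $V_n\xrightarrow{d}V$ implies $\psi_n(V_n)\xrightarrow{d}\psi(V)$.

**(F3) Lyapunov's theorem** (Chung (2001), section 7.1, with the Cramér–Wold device). Let $\eta_i$ be independent centered random vectors with $n^{-1}\sum_{i\le n}\mathbf E\eta_i\eta_i^\top\to\Gamma$ and $\sum_{i\le n}\mathbf E\|\eta_i\|^3=o(n^{3/2})$. Then $n^{-1/2}\sum_{i\le n}\eta_i\xrightarrow{d}N(0,\Gamma)$.

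**(F4) Strong law** (Chung (2001), Theorem 5.4.1 and Kronecker's lemma). Let $\zeta_i$ be independent centered random variables, $1\le q\le2$ and $0<b_i\uparrow\infty$. If $\sum_i\mathbf E|\zeta_i|^q/b_i^q<\infty$, then $\sum_{i\le n}\zeta_i=o(b_n)$ almost surely.

**Lemma A.1** (Two-sided bound for the nuclear norm)**.** *For all $B,U\in\mathbf R^{p\times T}$ and $t>0$,*

$$0\le D_t(B,U)-\phi_B(U)\le\frac{t\,\|U\|^2}{\rho(B)}.$$

*Proof of Lemma A.1.* By homogeneity we may take $t=1$. By orthogonal invariance we may take the two bases in (2.1) to be the coordinate bases $(e_j)$ of $\mathbf R^p$ and $(f_j)$ of $\mathbf R^T$. Let $N$ be $U$ with its first $r$ rows and first $r$ columns set to zero. Then

$$B=\sum_{j\le r}d_je_jf_j^\top,\qquad \phi_B(U)=\sum_{j\le r}U_{jj}+\|N\|_*.$$

For the lower bound, use (F1) to choose $S$, zero in the first $r$ rows and columns, with $\|S\|_{\rm op}\le1$ and $\langle S,U\rangle=\|N\|_*$. The block diagonal matrix $J=\sum_{j\le r}e_jf_j^\top+S$ has $\|J\|_{\rm op}\le1$. Hence $\|B+U\|_*\ge\langle J,B+U\rangle=\|B\|_*+\phi_B(U)$.

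For the upper bound, let $j\le r$. Let $x_j^\top$ be the $j$-th row of $U$, and let $y_j$ be the $j$-th column of $U$ with its first $r$ entries set to zero. Each entry of $U$ belongs to exactly one of $N$, the $x_j$ and the $y_j$. Give half of $d_j$ to the row and half to the column:

$$B+U=N+\sum_{j\le r}e_j\Big(\frac{d_j}2f_j+x_j\Big)^\top+\sum_{j\le r}\Big(\frac{d_j}2e_j+y_j\Big)f_j^\top. \tag{A.1}$$

For a unit vector $e$, any vector $z$ and $d>0$, the AM–GM inequality gives

$$\Big\|\frac d2e+z\Big\|\le\frac d4+\frac1d\Big\|\frac d2e+z\Big\|^2=\frac d2+e^\top z+\frac{\|z\|^2}d. \tag{A.2}$$

Apply the triangle inequality to (A.1), and bound each term of the two sums by (A.2). Since $f_j^\top x_j=U_{jj}$ and $e_j^\top y_j=0$,

$$\|B+U\|_*\le\|N\|_*+\sum_{j\le r}\Big(d_j+U_{jj}+\frac{\|x_j\|^2+\|y_j\|^2}{d_j}\Big)\le\|B\|_*+\phi_B(U)+\frac{\|U\|^2}{\rho(B)}.\qquad\blacksquare$$

**Lemma A.2** (Minimizers with a moving center)**.** *Assume (C.3).*

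*(a) For all $B$, $w$ and $\ell\ge0$,*

$$\|\Psi_n(B,\ell,w)\|\le\big(2\|w\|+\sqrt m\,\ell\big)/c. \tag{A.3}$$

*(b) Let $B_n\to A$ and $0\le\ell_n\to\lambda_0$ be non-random, with $\liminf_n\rho(B_n)>0$. If $V_n\xrightarrow{d}W$, then $\Psi_n(B_n,\ell_n,V_n)\xrightarrow{d}U^*$.*

*Proof of Lemma A.2.* (a) The criterion (3.2) vanishes at $0$, and $|D_t(B,U)|\le\|U\|_*\le\sqrt m\,\|U\|$. Its minimizer $U$ therefore satisfies $c\|U\|^2\le(2\|w\|+\sqrt m\,\ell)\|U\|$.

(b) Choose $\rho_0>0$ that is below $\rho(A)$, and below $\rho(B_n)$ for all large $n$. Fix $s>0$ and take $n$ large, so that also $n^{-1/2}\le s$. By Lemma A.1, both $D_{1/\sqrt n}(B_n,U)$ and $D_s(B_n,U)$ lie between $\phi_{B_n}(U)$ and $\phi_{B_n}(U)+s\|U\|^2/\rho_0$. This gives the first of the bounds

$$\begin{aligned}
|D_{1/\sqrt n}(B_n,U)-D_s(B_n,U)|&\le s\|U\|^2/\rho_0,\\
|D_s(B_n,U)-D_s(A,U)|&\le 2\|B_n-A\|_*/s,\\
|D_s(A,U)-\phi_A(U)|&\le s\|U\|^2/\rho_0.
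\end{aligned} \tag{A.4}$$

The second is the triangle inequality and the third is Lemma A.1 at $A$. Add them, let $n\to\infty$, and then let $s\downarrow0$. We find that $D_{1/\sqrt n}(B_n,\cdot)\to\phi_A$ uniformly on bounded sets.

Now let $w_n\to w$ be non-random. Then $H_n(\cdot\,;B_n,\ell_n,w_n)$ converges to the continuous function $H(\cdot\,;w)$ uniformly on bounded sets. The minimizers $U_n=\Psi_n(B_n,\ell_n,w_n)$ are bounded by (a). Passing to the limit along a subsequence in

$$H_n(U_n;B_n,\ell_n,w_n)\le H_n(U;B_n,\ell_n,w_n)$$

shows that every limit point of $(U_n)$ minimizes $H(\cdot\,;w)$. That minimizer is unique, so $U_n$ converges to it. The claim follows from (F2). ■

**Lemma A.3** (The linear terms)**.** *Assume (C.1)–(C.3). Then $W_n\xrightarrow{d}W$. Moreover, with probability one,*

$$\|W_n\|=o(\log n)\qquad\text{and}\qquad n^{-1/2}\sum_{i\le n}g_i\boldsymbol X_i^\top\boldsymbol E_i\xrightarrow{d_*}W.$$

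*Proof of Lemma A.3.* The vectors $\xi_i=\operatorname{vec}(\boldsymbol X_i^\top\boldsymbol E_i)$ are independent and centered. They have covariance $\sigma^2I_T\otimes\boldsymbol X_i^\top\boldsymbol X_i$ and norm $\|\boldsymbol X_i\|\|\boldsymbol E_i\|$. With $\Gamma=\sigma^2I_T\otimes C$, the covariance of $\operatorname{vec}W$, it follows that

$$n^{-1}\sum_{i\le n}\mathbf E\xi_i\xi_i^\top\to\Gamma,\qquad\sum_{i\le n}\mathbf E\|\xi_i\|^3=O(n). \tag{A.5}$$

Since $\operatorname{vec}W_n=n^{-1/2}\sum_{i\le n}\xi_i$, (F3) gives $W_n\xrightarrow{d}W$.

Next, let $\zeta_i$ be independent random variables with $\sum_{i\le n}\mathbf E|\zeta_i|^q=O(n)$, where $1\le q\le2$. The series $\sum_{i\ge2}\mathbf E|\zeta_i-\mathbf E\zeta_i|^q/(i\log^2i)$ converges, because the indices $2^k\le i<2^{k+1}$ contribute $O(k^{-2})$. By (F4),

$$\sum_{i\le n}(\zeta_i-\mathbf E\zeta_i)=o\big((n\log^2n)^{1/q}\big)\quad\text{almost surely}.$$

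By (A.5), this applies to the coordinates of $\xi_i$ with $q=2$, to the entries of $\xi_i\xi_i^\top$ with $q=3/2$, and to $\|\xi_i\|^3$ with $q=1$. The three applications give, almost surely,

$$\|W_n\|=o(\log n),\qquad n^{-1}\sum_{i\le n}\xi_i\xi_i^\top\to\Gamma,\qquad\sum_{i\le n}\|\xi_i\|^3=o(n\log^2n).$$

Fix errors for which these relations hold. The last two verify the hypotheses of (F3) for $\eta_i=g_i\xi_i$, which proves the final assertion. ■

## APPENDIX B. PROOF OF MAIN RESULTS

B.1. **Proof of Theorem 3.1.** By Lemma A.3, $W_n\xrightarrow{d}W$. Apply Lemma A.2(b) to (3.3) with $B_n=A$. ■

B.2. **Proof of Proposition 4.1.** By (3.3), (A.3) and Lemma A.3, almost surely

$$\delta_n:=\|\tilde A_n-A\|=o(n^{-1/2}\log n).$$

On this event, Weyl's inequality and (4.1) give, for all large $n$,

$$\sigma_j(\tilde A_n)\ge\rho(A)-\delta_n>a_n\quad(j\le r^*),\qquad\sigma_j(\tilde A_n)\le\delta_n<a_n\quad(j>r^*).$$

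So thresholding keeps exactly the first $r^*$ singular values, and each deleted value is at most $\delta_n$. Hence $\operatorname{rank}(\hat A_n)=r^*$, $\rho(\hat A_n)\ge\rho(A)-\delta_n$ and $\|\hat A_n-A\|\le(1+\sqrt m)\,\delta_n$. ■

B.3. **Proof of Theorem 4.1.** Fix errors in the event of probability one on which the conclusions of Lemma A.3 and Proposition 4.1 hold. The sequence $\hat A_n$ is now non-random. Since $\boldsymbol Y_i-\boldsymbol X_i\hat A_n=\boldsymbol E_i-\boldsymbol X_i(\hat A_n-A)$, we have

$$W_n^*=n^{-1/2}\sum_{i\le n}g_i\boldsymbol X_i^\top\boldsymbol E_i-R_n,\qquad R_n=n^{-1/2}\sum_{i\le n}g_i\boldsymbol X_i^\top\boldsymbol X_i(\hat A_n-A).$$

The $g_i$ are independent with mean $0$ and variance $1$. Therefore, by (C.2),

$$\mathbf E_*\|R_n\|^2\le\frac{\|\hat A_n-A\|^2}{n}\sum_{i\le n}\|\boldsymbol X_i\|^4\le\frac{\|\hat A_n-A\|^2}{n}\Big(\sum_{i\le n}\|\boldsymbol X_i\|^3\Big)^{4/3}=o(n^{-2/3}\log^2n).$$

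Lemma A.3 and Slutsky's theorem now give $W_n^*\xrightarrow{d_*}W$. By Proposition 4.1, Lemma A.2(b) applies with $B_n=\hat A_n$, $\ell_n=n^{-1/2}\lambda_n^*$ and $V_n=W_n^*$. In view of (4.2), its conclusion is $\sqrt n(A_n^*-\hat A_n)\xrightarrow{d_*}U^*$. ■
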